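\documentclass[letterpaper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{url}

\newcommand{\cT}{{\cal T}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\sloppy
\mainmatter

\title{A Polylogarithmic Randomized Competitive Ratio for Repeatable Transactional Memory Workloads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Polylogarithmic Competitive Ratio for Transactional Memory}
\institute{}
\maketitle

\begin{abstract}
We study how much a contention manager loses by not knowing the accesses and durations of its transactions. The known competitive ratios are polynomial in the number $s$ of shared resources or in the number $n$ of transactions. We show that the loss is only polylogarithmic in $n$, provided that the manager is centralized and randomized, the workload is fixed in advance, and a restarted transaction repeats the same steps. Our algorithm {\sf Bootstrap} turns any offline $\rho$-approximation for makespan into an $O(\rho\log^7 n)$-competitive non-clairvoyant manager, with polynomial computational overhead. With an exact, exponential time offline scheduler, the ratio is $O(\log^7 n)$ for every number of resources, every mix of reads and writes, and all durations. For the average response time of a batch, the reduction loses a factor $O(\log^9 n)$. We also prove two unconditional lower bounds for makespan, both on write-only workloads with equal durations: $\Omega(\log n/\log\log n)$ for randomized managers and $\Omega(n^{1/3})$ for deterministic managers.
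\end{abstract}

\section{Introduction}

Transactional memory \cite{HM93,ST95} lets a programmer declare a block of code atomic and leave its synchronization to the system. The system runs these blocks, called transactions, speculatively. When two of them need the same resource and one of them writes it, a {\em contention manager} \cite{HLMS03} decides which one waits or starts over. The usual measure of a manager is its {\em competitive ratio}, which compares the time it takes to commit all transactions (the {\em makespan}) with that of an optimal offline schedule.

A manager faces two difficulties. The first is computational: even when all transactions are known, scheduling them contains graph coloring. The second concerns information. A transaction discloses its accesses only by running, and it can run only until a conflict stops it. Finding out which transactions can run together is therefore itself a scheduling problem.

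Attiya {\it et al.}~\cite{AEST10} obtained a competitive ratio of $O(s)$ for $s$ shared resources. Sharma and Busch \cite{SB10} asked whether better ratios are possible. For {\em balanced} workloads, where writes are a constant fraction of the accesses of every writing transaction, and for comparable durations, they gave a clairvoyant $O(\sqrt s)$-competitive algorithm and a non-clairvoyant $O(\sqrt s\log n)$-competitive one. They also showed that the exponent of $s$ cannot be improved in polynomial time unless {\sf NP$\subseteq$ZPP}.

That hardness result addresses only the first difficulty. It does not say whether lack of information also forces a polynomial ratio. Moreover, the two algorithms of \cite{SB10} differ by just a logarithmic factor, but both essentially color the conflict graph greedily, which takes little information. A near-optimal schedule may depend on the global structure of the workload. Can a non-clairvoyant manager stay close to {\em every} clairvoyant scheduler, including the optimal one? We show that it can.

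\subsection{Contributions}

We consider a batch of $n$ {\em repeatable} transactions: each is a fixed sequence of steps, which it follows again after an abort. The manager is centralized and sees the requests as they are made. Beyond the first request, it has no advance information on the duration of a transaction, the resources it uses, or their number. The workload does not depend on the manager's random choices.

Our main result is Algorithm {\sf Bootstrap}. It uses an offline scheduler as a black box, and calls it only on transactions that have already committed.

\begin{itemize}
\item If the offline scheduler is a $\rho$-approximation for makespan on the subsets of the workload, then {\sf Bootstrap} is $O(\rho\log^7 n)$-competitive (Theorem~\ref{thm:makespan}). Its own computation is polynomial. The bound also holds when transactions arrive over time (Corollary~\ref{cor:arrivals}).
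\item With an exact offline scheduler the ratio is $O(\log^7 n)$ on all repeatable workloads, balanced or not (Corollary~\ref{cor:exact}). When $n$ and $s$ are polynomially related, this is exponentially smaller than the bounds above. The exact scheduler takes exponential time, which is consistent with the hardness result of \cite{SB10}.
\item If the offline scheduler is a $\rho$-approximation for average response time, then {\sf Bootstrap} is $O(\rho\log^9 n)$-competitive for that measure on a batch (Theorem~\ref{thm:response}). The study of this measure was proposed in \cite{SB10}.
\item For makespan, every randomized manager has ratio $\Omega(\log n/\log\log n)$ and every deterministic manager has ratio $\Omega(n^{1/3})$ (Theorems~\ref{thm:rand} and~\ref{thm:det}). Both bounds hold on write-only workloads with equal durations, and allow the manager unlimited computation.
\end{itemize}

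Thus, in this model, the optimal randomized competitive ratio for makespan is $(\log n)^{\Theta(1)}$, and randomization is necessary to reach it. For randomized managers, the only polynomial obstacle is the complexity of offline scheduling. These results concern what is possible in principle; we have not optimized the constants or the exponents.

The algorithm commits random samples of doubling size. An offline schedule of one sample serves as a reference for the next. Each new transaction searches, in $O(\log n)$ attempts, for a start time at which it nearly fits into the reference. The main step of the analysis shows that {\em every} schedule of a random sample is a good reference, even one that cannot be extended to the whole workload. The reason is that the transactions whose search fails lie in a set that has a short description and contains few reference transactions. Such a set cannot be much larger in the workload than it is in the sample.

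\subsection{Related Work}

Non-clairvoyant scheduling was introduced by Motwani {\it et al.}~\cite{MPT94}. Guerraoui {\it et al.}~\cite{GHP05} began the competitive analysis of contention managers with an $O(s^2)$ bound. Attiya {\it et al.}~\cite{AEST10} reduced it to $O(s)$ and proved an $\Omega(s)$ lower bound for deterministic work-conserving managers. They extended the lower bound to randomized managers when the requests of a transaction may depend on the time at which it starts. Such transactions are not repeatable.

Schneider and Wattenhofer \cite{SW09} used random priorities to commit unit length transactions in time $O(C\log n)$, where $C$ is the maximum degree of the conflict graph. Sharma {\it et al.}~\cite{SEB10} extended this approach to sequences of transactions. The degree $C$ can exceed the optimal makespan by a factor $\Omega(n)$.

The closest work is that of Sharma and Busch \cite{SB10}. Their general non-clairvoyant bound is $O(\ell\sqrt{s/\beta}\log n)$. Here $\beta$ is the least fraction of writes in a writing transaction, and $\ell$ is logarithmic in the ratio of the longest to the shortest duration. Their manager needs the duration and the number of accesses of each transaction. On the other hand, it resolves conflicts locally, like those of \cite{GHP05,SW09}, while ours keeps global state. Alistarh {\it et al.}~\cite{AHKN18} obtain constant ratios for a different problem, that of choosing how long to wait at a given conflict. Learning from past transactions in order to schedule new ones has been studied experimentally in databases \cite{STZP19}.

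We borrow several ideas from other areas. The search for a start time uses multiplicative weights \cite{LW94}. The passage from a sample to the workload is an Occam's razor argument \cite{BEHW87}. Using a small colored sample to restrict the colors of other vertices is central to colorability testing \cite{GGR98}, and our short descriptions resemble the fingerprints of the graph container method \cite{KW82,BS23}. Solving an offline problem again on random samples of doubling size is familiar from online linear programming \cite{AWY14}. In testing and in online linear programming a new item can be inspected directly. Here it has to be executed, in competition with the other items being inspected.

\paragraph{Outline of Paper.}
Section~\ref{sec:model} defines the model. Section~\ref{sec:alg} describes and analyzes {\sf Bootstrap}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} lists open problems.

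\section{Model and Definitions}\label{sec:model}

A {\em workload} $\cT$ is a set of $n\ge2$ transactions, each with its own thread and all issued at time $0$. A transaction $T$ is a fixed sequence of $\tau(T)\ge1$ {\em steps}. A step is a possibly empty set of {\em accesses}, each of which reads or writes a shared resource. Accesses of two different transactions {\em conflict} if they use the same resource and at least one is a write.

Time is discrete. An {\em attempt} of $T$ executes the steps of $T$ in order from the first, at most one at each time. The manager may pause an attempt, and may abort it at no cost between two time steps. The attempt {\em commits} when it executes the last step. It is {\em live} from the time of its first step through the time of its commit, or until it is aborted. While live, it {\em holds} all accesses of the steps it has executed, including the current step. A transaction has at most one live attempt, and conflicting accesses may never be held at the same time. A transaction is {\em pending} until an attempt of it commits.

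\begin{definition}[Non-Clairvoyant Manager]
A non-clairvoyant manager initially knows $n$ and the first step of each transaction. When a transaction executes step $x$, the manager either learns that it has committed or sees step $x+1$. Its decisions may depend on everything it has seen.
\end{definition}

The {\em makespan} of an execution is its largest commit time. The {\em total response time} is the sum of the commit times, that is, $n$ times the average response time. Let $\opt(\cT)$ be the least makespan of any execution.

\begin{definition}[Competitive Ratio]
A manager is $c$-competitive for makespan on $\cT$ if its expected makespan is at most $c\cdot\opt(\cT)$. The definition for average response time is analogous.
\end{definition}

In \cite{SB10} the offline schedule runs conflicting transactions in disjoint time intervals. Our optimum is at most that one, so our upper bounds hold for both benchmarks. The offline schedules in our lower bounds use disjoint intervals, so the lower bounds also hold for both.

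\begin{definition}[Runs and Schedules]
The {\em run} $(T,b,x)$ is an attempt that executes steps $1,\dots,x$ of $T$ at times $b+1,\dots,b+x$ and then ends. We call $b\ge0$ its {\em start}, and write $(T,b)$ for the {\em complete} run $(T,b,\tau(T))$. Two runs of different transactions {\em collide} if they would hold conflicting accesses at some time. A {\em schedule} of $S\subseteq\cT$ consists of one complete run for each member of $S$, no two of which collide.
\end{definition}

Every execution gives a schedule with the same commit times. Indeed, we can discard the aborted attempts and replace each committing attempt by the complete run that ends at the same time. At every time, this run holds a subset of what the attempt held.

An {\em offline scheduler} $\cA$ maps each fully known set $S$ to a schedule $\cA(S)$. It is a {\em $\rho$-approximation} for an objective if $\cA(S)$ is within a factor $\rho$ of optimal for every $S\subseteq\cT$. Since schedules can be restricted to subsets, $\opt(S)\le\opt(\cT)$.

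Logarithms are in base $2$. Let $L=\max\{10,\lceil\log n\rceil\}$ and $\nu=2^L\ge n$. For a power of two $M$, let $\delta=\max\{1,M/\nu\}$ and define the {\em grid}
$$\Gamma_M=\{0,\delta,2\delta,\dots,2M-\delta\}.$$
Note that $|\Gamma_M|\le2\nu$.

\begin{lemma}[Rounding]\label{lem:round}
A schedule with makespan at most $M$ can be changed in polynomial time into a schedule with makespan at most $2M$ and all starts in $\Gamma_M$.
\end{lemma}

\begin{proof}
If $\delta=1$ no change is needed. Otherwise number the runs $0,1,\dots$ in order of commit time. Delay run $i$ by the amount in $[i\delta,(i+1)\delta)$ that makes its start a multiple of $\delta$. All delays are less than $n\delta\le M$.

Consider runs $i<j$. Up to a common shift, run $i$ stays in place and run $j$ is delayed. At every time up to the commit of run $i$, the delayed run $j$ holds a subset of what it held before. After that time, run $i$ holds nothing. So the two runs do not collide. \qed
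\end{proof}

We use the following standard bounds; see \cite{H63} for sampling without replacement.

\begin{lemma}[Chernoff Bounds]\label{lem:chernoff}
Let $U$ be a sum of independent indicator variables, or a hypergeometric variable. If $\E[U]\ge m$ then $\Pr(U\le m/2)\le e^{-m/8}$. If $\E[U]\le m$ then $\Pr(U\ge2m)\le e^{-m/3}$.
\end{lemma}

\section{Bootstrap Algorithm}\label{sec:alg}

Algorithm {\sf Bootstrap} (Algorithm~\ref{alg:main}) uses the parameters
$$\eps=\frac1{200L},\qquad r=64L,\qquad \Delta=\frac{24000L^2}{\eps},\qquad Q=\frac{48\Delta}{\eps}.$$
Thus $\Delta=\Theta(L^3)$ and $Q=\Theta(L^4)$.

The algorithm has a {\em stage} for each guess $M=1,2,4,\dots$ of the offline makespan. A stage consists of $32L$ {\em epochs}. An epoch draws disjoint random blocks $B_0,B_1,\dots,B_J$ of pending transactions, with $|B_j|=2^j$, and processes them in order. The members of $B_{j-1}$ that committed are fully known, so $\cA$ can schedule them. The result is the {\em reference schedule} for $B_j$. It is only consulted, and is never executed.

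\begin{algorithm}[t]
{\small
\KwIn{A workload $\cT$ and an offline scheduler $\cA$}
\KwOut{An execution, which stops once all transactions have committed}
\BlankLine
\ForEach{stage $M=1,2,4,\dots$}{
 \ForEach{epoch $1,\dots,32L$}{
  $P\gets$ the pending transactions\;
  $J\gets$ the largest integer with $2^{J+1}-1\le|P|$\;
  Order $P$ uniformly at random, and cut off consecutive blocks $B_0,\dots,B_J$ with $|B_j|=2^j$\;
  $\sigma_0\gets$ the empty schedule\;
  \For{$j=0,\dots,J$}{
   Call ${\sf Probe}(B_j,\sigma_j,M)$\;
   $S_j\gets$ the members of $B_j$ that committed\;
   $\sigma_{j+1}\gets$ the runs of $\cA(S_j)$ that commit by time $M$, rounded by Lemma~\ref{lem:round}\;
  }
 }
}
}
\caption{{\sf Bootstrap}}\label{alg:main}
\end{algorithm}

A block $B$ with reference schedule $\sigma$ is processed by {\sf Probe} (Algorithm~\ref{alg:probe}). It has $r$ {\em rounds}, and each round has $Q$ consecutive {\em windows} of $2M$ time steps. The start of a run is always measured from the beginning of its window. The members of $B$ have fixed distinct priorities. In each round, every pending $T\in B$ chooses a window and a start in $\Gamma_M$.

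\begin{definition}[Stopping Index]\label{def:stop}
Given the window chosen by $T$, the stopping index $D_T(b)$ of a start $b\in\Gamma_M$ is the least $x\in\{1,\dots,\tau(T)\}$ such that
\begin{enumerate}
\item[(i)] $b+x>2M$, or
\item[(ii)] $(T,b,x)$ collides with more than $\Delta$ runs of $\sigma$, or
\item[(iii)] $(T,b,x)$ collides with a run performed in this window by a transaction of higher priority.
\end{enumerate}
If there is no such $x$, then $D_T(b)=\infty$.
\end{definition}

If $T$ chooses the start $b$, it is aborted just before step $D_T(b)$, and it commits if $D_T(b)=\infty$. After an abort, the manager penalizes every start at which $T$ would have got no further.

\begin{algorithm}[t]
{\small
\KwIn{A block $B$, a reference schedule $\sigma$, and a guess $M$}
\BlankLine
Give the members of $B$ arbitrary distinct priorities\;
$w_T(b)\gets1$ for all $T\in B$ and $b\in\Gamma_M$\;
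\ForEach{round $1,\dots,r$}{
 Each pending $T\in B$ independently draws one of the $Q$ windows uniformly, and a start $b_T$ with probability proportional to $w_T(b_T)$\;
 Execute the windows in order; in its window, $T$ runs from start $b_T$ and is aborted just before step $D_T(b_T)$ if this is finite\;
 \ForEach{$T$ that was aborted}{
  Halve $w_T(b)$ for every $b\in\Gamma_M$ with $D_T(b)\le D_T(b_T)$\;
 }
}
}
\caption{{\sf Probe}}\label{alg:probe}
\end{algorithm}

A non-clairvoyant manager can carry this out. At each time it considers the running transactions in decreasing priority. If the next step of $T$ is $x$, then the first $x$ steps of $T$ and the higher priority runs up to this time are known, so (i)--(iii) can be tested. Rule (iii) ensures that conflicting accesses are never held together. If $T$ is aborted before step $x$, the manager has seen its first $x$ steps. At the end of the round this suffices to decide, for every $b$, whether $D_T(b)\le x$. Apart from the calls to $\cA$, all these computations take polynomial time.

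A call of {\sf Probe} lasts $2rQM$ time steps, and an epoch has $J+1\le L$ calls. Hence stage $M$ lasts at most $\Lambda M$ time steps, where
$$\Lambda=64L^2rQ=O(\log^7n).$$

\subsection{Analysis of Bootstrap Algorithm}

We first analyze one call of {\sf Probe}, then an epoch, and then the whole execution. Fix an epoch of stage $M$, and let $P$ be the set of transactions pending at its beginning. A start $b$ is {\em available} to $T$ if $b\in\Gamma_M$ and $b+\tau(T)\le2M$.

For a call ${\sf Probe}(B,\sigma,M)$, let $X$ be the list of runs performed in all its windows, with repetitions. Then $|X|\le r|B|$. By rule (ii),
\begin{equation}\label{eq:light}
\mbox{every run in $X$ collides with at most $\Delta$ runs of $\sigma$.}
\end{equation}
We say that $T\in B$ is {\em blocked} if, for every start $b$ available to $T$, the run $(T,b)$ collides with more than $\Delta$ runs of $\sigma$ or with more than $rQ/8$ runs of $X$.

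\begin{lemma}\label{lem:probe}
For any $B$ and $\sigma$, with probability at least $1-\nu^{-2}$, every member of $B$ that is pending after the call is blocked.
\end{lemma}

\begin{proof}
Fix $T\in B$ and condition on the random choices of all transactions of higher priority. Their runs in all rounds are then fixed, because they do not depend on $T$. Let $X_T$ be the list of these runs. Suppose that some available start $b^*$ is such that $(T,b^*)$ collides with at most $\Delta$ runs of $\sigma$ and at most $rQ/8$ runs of $X_T$. (Otherwise $T$ is certainly blocked.) We show that $T$ remains pending with probability at most $\nu^{-3}$.

Draw the windows of $T$ for all $r$ rounds in advance. A round is {\em bad} if the window of $T$ contains a run of $X_T$ that collides with $(T,b^*)$. Rounds are bad independently, and the expected number of bad rounds is at most $(rQ/8)/Q=r/8$. By Lemma~\ref{lem:chernoff}, there are at most $r/4$ bad rounds except with probability $e^{-r/24}$. Condition on such a choice of windows. This fixes the function $D_T$ of every round. In a round that is not bad, $D_T(b^*)=\infty$, so $w_T(b^*)$ is not halved.

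Let $W_i=\sum_bw_T(b)$ after round $i$ if $T$ is then pending, and let $W_i=0$ otherwise. For independent starts $b,b'$ with the same distribution, symmetry gives $\Pr(D_T(b')\le D_T(b))\ge1/2$. So the starts $b$ with $D_T(b)\le D_T(b_T)$ carry at least half of the weight in expectation. Either their weights are halved or $T$ commits. Therefore $\E[W_i]\le\frac34\E[W_{i-1}]$, and $\E[W_r]\le2\nu(3/4)^r$.

If $T$ is pending at the end, then $W_r\ge w_T(b^*)\ge2^{-r/4}$. By Markov's inequality this has probability at most $2\nu(2^{1/4}\cdot3/4)^r\le2\nu(0.9)^r$. Since $r=64L$, we have $e^{-r/24}+2\nu(0.9)^r\le\nu^{-3}$. A union bound over $T$ completes the proof. \qed
\end{proof}

Next we place the blocked transactions in a set with a short description. These sets are used only in the analysis.

\begin{definition}[Certificate]
A {\em certificate} is a list $Y$ of runs of members of $P$ with starts in $\Gamma_M$. Let $Z(Y)$ be the set of all $T\in P$ such that, for every start $b$ available to $T$, the run $(T,b)$ collides with at least $16L$ entries of $Y$.
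\end{definition}

In particular, $Z(\emptyset)$ consists of the members of $P$ with $\tau(T)>2M$.

\begin{lemma}\label{lem:compress}
For every outcome of a call ${\sf Probe}(B,\sigma,M)$ in the epoch, there is a certificate $Y$ such that
\begin{enumerate}
\item[(a)] $|Y|\le100L|B|/\Delta$;
\item[(b)] $Z(Y)$ contains every blocked member of $B$;
\item[(c)] $Z(Y)$ contains at most $\eps|B|$ of the transactions scheduled in $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Form a list $Y_\sigma$ by keeping each run of $\sigma$ with probability $32L/\Delta$. Form $Y_X$ by keeping each entry of $X$ with probability $4/Q$. All choices are independent, and $Y$ is the concatenation of the two lists.

Let $T$ be blocked and let $b$ be available to $T$. The expected number of entries of $Y$ that collide with $(T,b)$ is at least $32L$, since $(rQ/8)(4/Q)=32L$. This number is below $16L$ with probability at most $e^{-4L}$. There are at most $2\nu^2$ pairs $(T,b)$, so (b) fails with probability at most $2\nu^2e^{-4L}<1/3$.

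We have $|\sigma|\le|B|$ and $|X|\le64L|B|$. By Markov's inequality, each of the bounds
$$|Y_\sigma|\le\frac{96L|B|}{\Delta},\qquad |Y_X|\le\frac{768L|B|}{Q}=\frac{16\eps L|B|}{\Delta}$$
fails with probability at most $1/3$. So some $Y$ satisfies (b) and both bounds. The two bounds imply (a).

For (c), let $(T,b)$ be a run of $\sigma$ with $T\in Z(Y)$. The start $b$ is available to $T$. Since $\sigma$ is a schedule, $(T,b)$ collides with no entry of $Y_\sigma$. It therefore collides with at least $16L$ entries of $Y_X$. By (\ref{eq:light}), the number of such $T$ is at most $\Delta|Y_X|/(16L)\le\eps|B|$. \qed
\end{proof}

Let $f_j=100L\,2^j/\Delta$ and $\cZ_j=\{Z(Y):|Y|\le f_j\}$. The families $\cZ_j$ are determined by $P$ and $M$, and do not depend on the random choices of the epoch. For $W\subseteq P$, write $\mu(W)=|W|/|P|$.

\begin{lemma}\label{lem:occam}
With probability at least $1-Le^{-7L}$, for all $j<J$, all $Z\in\cZ_j$ and all $Z'\in\cZ_{j+1}$,
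$$\mu(Z'\setminus Z)\le\eps+\frac{2\,|(Z'\setminus Z)\cap B_j|}{2^j}.$$
\end{lemma}

\begin{proof}
Define the {\em type} of a run as the set of complete runs $(T',b')$, with $T'\in P$ and $b'\in\Gamma_M$, that collide with it. The set $Z(Y)$ depends only on the types of the entries of $Y$. For fixed $T$ and $b$, the type of $(T,b,x)$ grows with $x$ inside a universe of size at most $2\nu^2$. So there are at most $2\nu^2(2\nu^2+1)<\nu^5$ types, whatever the durations are. Padding short lists with a blank symbol gives $|\cZ_j|\le\nu^{5f_j}$.

Fix $j$ and let $N=2^j$. If $f_{j+1}<1$, then $Z=Z'=Z(\emptyset)$ and the claim is trivial. Otherwise $N\ge\Delta/(200L)=120L/\eps$. The number of pairs $(Z,Z')$ is at most
$$\nu^{15f_j}=2^{1500L^2N/\Delta}=2^{\eps N/16}.$$
For a fixed pair let $W=Z'\setminus Z$. The inequality can fail only if $\mu(W)>\eps$ and $|W\cap B_j|<\mu(W)N/2$. The block $B_j$ is a uniformly random $N$-subset of $P$, so by Lemma~\ref{lem:chernoff} this has probability at most $e^{-\eps N/8}$. Some pair fails with probability at most $e^{-\eps N/16}\le e^{-7L}$. Finally, sum over $j$. \qed
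\end{proof}

To treat both objectives together, we allow the offline scheduler to be late on some transactions. For $\varphi:\cT\to[0,\infty)$, write $\varphi(S)=\sum_{T\in S}\varphi(T)$. We call $\varphi$ {\em admissible for $M$} if, for every $S\subseteq\cT$, at most $\varphi(S)$ runs of $\cA(S)$ commit after time $M$.

\begin{lemma}\label{lem:epoch}
If $\varphi$ is admissible for $M$ and $\varphi(P)\le\eps|P|$, then the epoch commits at least $|P|/8$ transactions with probability at least $3/4$.
\end{lemma}

\begin{proof}
Each $B_j$ is a uniformly random subset of its size, so $\E[\varphi(B_j)/2^j]\le\eps$. By Markov's inequality, with probability at least $9/10$,
\begin{equation}\label{eq:late}
\sum_{j<J}\frac{\varphi(B_j)}{2^j}\le10L\eps.
\end{equation}
Assume that (\ref{eq:late}) holds, that the conclusion of Lemma~\ref{lem:occam} holds, and that the conclusion of Lemma~\ref{lem:probe} holds for every call of the epoch. This has probability at least $9/10-Le^{-7L}-L\nu^{-2}\ge3/4$.

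Let $Z_j\in\cZ_j$ be the set given by Lemma~\ref{lem:compress} for the call on $B_j$. By Lemmas~\ref{lem:probe} and~\ref{lem:compress}(b),
\begin{equation}\label{eq:commit}
B_j\setminus Z_j\subseteq S_j.
\end{equation}
Since $f_0<1$, we have $Z_0=Z(\emptyset)$. Admissibility, applied to a single transaction, shows that $\varphi(T)\ge1$ when $\tau(T)>2M$. Hence $\mu(Z_0)\le\eps$.

Let $j<J$. By (\ref{eq:commit}), $(Z_{j+1}\setminus Z_j)\cap B_j\subseteq Z_{j+1}\cap S_j$. At most $\varphi(B_j)$ members of $S_j$ are missing from $\sigma_{j+1}$. By Lemma~\ref{lem:compress}(c), at most $\eps2^{j+1}$ of the others lie in $Z_{j+1}$. Lemma~\ref{lem:occam} covers all pairs of sets from the two families, so it applies to $Z_j$ and $Z_{j+1}$ even though they depend on $B_j$. It gives
$$\mu(Z_{j+1})\le\mu(Z_j)+\mu(Z_{j+1}\setminus Z_j)\le\mu(Z_j)+5\eps+\frac{2\varphi(B_j)}{2^j}.$$
Summing over $j$, and using $J<L$ and (\ref{eq:late}), we get $\mu(Z_J)\le25L\eps=1/8$. The choice of $J$ gives $|B_J|>|P|/4$. By (\ref{eq:commit}), $|S_J|\ge|B_J|-|Z_J|\ge|P|/8$. \qed
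\end{proof}

\begin{lemma}\label{lem:stage}
Let $\varphi$ be admissible for $M$. Conditioned on any history before stage $M$, with probability at least $1-\nu^{-4}$, at most $\varphi(\cT)/\eps$ transactions are pending after the stage.
\end{lemma}

\begin{proof}
Call an epoch successful if it begins with $|P|\le\varphi(\cT)/\eps$ or commits at least $|P|/8$ transactions. By Lemma~\ref{lem:epoch}, each epoch is successful with probability at least $3/4$, given the past. The number of successful epochs thus dominates a binomial variable with mean $24L$. It is at least $12L$ except with probability $e^{-3L}\le\nu^{-4}$. The claim follows because $(7/8)^{12L}n<1$. \qed
\end{proof}

\begin{theorem}[Makespan of {\sf Bootstrap}]\label{thm:makespan}
Let $\cT$ be a batch of $n$ repeatable transactions, and let $M^*$ be the largest makespan of $\cA(S)$ over $S\subseteq\cT$. The makespan of {\sf Bootstrap} is $O(M^*\log^7n)$, both in expectation and with probability at least $1-n^{-4}$. In particular, if $\cA$ is a $\rho$-approximation for makespan, then {\sf Bootstrap} is $O(\rho\log^7n)$-competitive.
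\end{theorem}

\begin{proof}
The function $\varphi=0$ is admissible for every $M\ge M^*$. The first such stage has $M<2M^*$ and ends by time $4\Lambda M^*$. By Lemma~\ref{lem:stage}, for every integer $q\ge0$,
\begin{equation}\label{eq:tail}
\Pr(\mbox{makespan}>2^q\cdot4\Lambda M^*)\le\nu^{-4(q+1)}.
\end{equation}
This gives both bounds. For a $\rho$-approximation, $M^*\le\rho\cdot\opt(\cT)$. \qed
\end{proof}

Taking for $\cA$ an exhaustive search, we obtain:

\begin{corollary}[Unrestricted Computation]\label{cor:exact}
There is a randomized non-clairvoyant manager, not restricted to polynomial time, that is $O(\log^7n)$-competitive for makespan on every batch of $n$ repeatable transactions.
\end{corollary}

The batching technique of Shmoys {\it et al.}~\cite{SWW95} handles arrivals.

\begin{corollary}[Arrivals]\label{cor:arrivals}
The ratio $O(\rho\log^7n)$ for makespan is also achievable when the transactions are issued at fixed unknown times and $n$ is unknown.
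\end{corollary}

\begin{proof}
Whenever no batch is in progress and some transactions are waiting, run {\sf Bootstrap} on all of them. Compute $L$ from the number of transactions issued so far; the analysis needs only that $\nu$ is at least the batch size. Batch $i$ then satisfies (\ref{eq:tail}) with $\nu\ge\max\{i,2^{10}\}$. Summing over $i$ shows that the longest batch has expected length $O(M^*\log^7n)$. The makespan is at most the last issue time plus twice the length of the longest batch. Both the last issue time and $M^*/\rho$ are lower bounds on the optimum. \qed
\end{proof}

\begin{theorem}[Response Time of {\sf Bootstrap}]\label{thm:response}
If $\cA$ is a $\rho$-approximation for average response time, then {\sf Bootstrap} is $O(\rho\log^9n)$-competitive for average response time on every batch of $n$ repeatable transactions.
\end{theorem}

\begin{proof}
Let $C^*(T)$ be the commit times in a schedule of $\cT$ with the least total response time $F^*$. The total response time of $\cA(S)$ is at most $\rho\sum_{T\in S}C^*(T)$. So $\varphi(T)=\rho C^*(T)/M$ is admissible for $M$.

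Put $G=\rho F^*/\eps\ge n$, and let $n_M$ be the number of transactions pending after stage $M$. By Lemma~\ref{lem:stage}, $n_M\le G/M$ except with conditional probability $\nu^{-4}$. The total response time of {\sf Bootstrap} is at most $\Lambda n+2\Lambda\sum_MMn_M$. We split this sum over powers of two into three ranges.

The terms with $M\le G/n$ add up to at most $2G$. There are at most $L+1$ terms with $G/n<M\le2G$, and each has expectation at most $G+2Gn\nu^{-4}\le2G$. For the rest, let $M_1$ be the power of two in $(G,2G]$ and let $M=2^iM_1$ with $i\ge1$. If $n_M>0$, then the bound of Lemma~\ref{lem:stage} failed in all $i+1$ stages from $M_1$ to $M$. These terms therefore have total expectation at most $\sum_{i\ge1}2^{i+1}Gn\nu^{-4(i+1)}\le G$.

The expected total response time is $O(\Lambda LG)=O(\rho F^*\log^9n)$. \qed
\end{proof}

\section{Lower Bounds for Non-Clairvoyant Scheduling}\label{sec:lower}

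We now show that a nearly logarithmic loss is unavoidable, and that randomization is essential. Both constructions use only writes and equal durations, so $\beta=\ell=1$ in the notation of \cite{SB10}. The transactions are divided into {\em lanes}. Each transaction of lane $a$ writes a resource $R_a$ in its first step, so a lane has at most one live attempt at a time.

\begin{theorem}[Randomized Managers]\label{thm:rand}
For infinitely many $n$, every randomized non-clairvoyant manager has competitive ratio $\Omega(\log n/\log\log n)$ for makespan on some batch of $n$ repeatable write-only transactions with equal durations and $O(\log^3n)$ resources.
\end{theorem}

\begin{proof}
Let $k=2h$ be a large even integer. There are $k$ lanes of $4^k$ transactions each, so $n=k4^k$. There is a resource $R_{i,a,a'}$ for each $i\le k$ and each ordered pair of distinct lanes. Each transaction has $k$ steps, determined by an independent uniform string $z\in\{0,1\}^k$. In lane $a$, step $i$ writes $R_{i,a,a'}$ for all $a'\ne a$ if $z_i=0$, and writes $R_{i,a',a}$ for all $a'\ne a$ if $z_i=1$. Thus two transactions of different lanes conflict at step $i$ exactly when their $i$th bits differ.

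By Lemma~\ref{lem:chernoff}, with probability at least $1-k2^ke^{-2^k/3}\ge1/2$, no string occurs more than $2^{k+1}$ times in a lane. Transactions with equal strings and different lanes can run together. In this event, $\opt(\cT)\le k\cdot2^k\cdot2^{k+1}=2n$.

Fix a deterministic manager, the first $h$ bits of every string, and a multiple $t$ of $h$. We count the choices of the other $nh$ bits for which all transactions commit by time $t$. We describe each such execution in two parts.

At any time $u$, the executed prefixes of the strings of the live attempts are all prefixes of the longest one. Call it $v_u$, and let it be empty if no attempt is live. The string $v_{u+1}$ arises from $v_u$ by deleting a suffix and appending at most one bit. So $v_1,\dots,v_t$ is described by at most $3t$ symbols from the alphabet \{append $0$, append $1$, delete a bit, advance time\}. This first part has at most $5^{3t}\le2^{7t}$ possible values.

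An attempt is {\em long} if it executes at least $h$ steps. Divide the $t$ time steps into intervals of length $h$. In each lane and interval, at most one long attempt has its last live time. If there is one, record that time, the number $x$ of steps it executed, and bit $x+1$ of its string if $x<k$. A record, possibly blank, has at most $2h(h+1)+1\le k^2$ values. There are $kt/h=2t$ records, so this second part has at most $k^{4t}$ possible values.

The two parts determine all the strings. To see this, simulate the manager. An attempt discloses no unknown bit before it executes step $h$. When it does so, it is long, and it corresponds to the next nonblank record of its lane. If this record gives time $u$ and length $x$, then the first $x$ bits of $v_u$ and the recorded bit are everything the attempt will disclose. The simulation can thus continue until all transactions commit.

Hence the manager finishes by time $t$ with probability at most $2^{7t}k^{4t}2^{-nh}\le2^{8t\log k-nh}$. For $t=h\lfloor n/(16\log k)\rfloor$ this is at most $2^{-nh/2}$. By averaging, the same bound holds for a randomized manager. So there is a fixed workload with $\opt(\cT)\le2n$ on which its expected makespan is at least $t/2$. The ratio is $\Omega(k/\log k)=\Omega(\log n/\log\log n)$. \qed
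\end{proof}

\begin{theorem}[Deterministic Managers]\label{thm:det}
For $n=h^3$ with an integer $h\ge2$, every deterministic non-clairvoyant manager has competitive ratio at least $n^{1/3}/12$ for makespan on some batch of $n$ repeatable write-only transactions with equal durations.
\end{theorem}

\begin{proof}
There are $h$ lanes of $h^2$ transactions, and each transaction has $2h$ steps. There is a resource $R_{T,T'}$ for each ordered pair of distinct transactions. The first step of $T$ writes its lane resource and $R_{T,T'}$ for every $T'\ne T$. Steps $2,\dots,h$ are empty.

We define the later steps by simulating the manager. When $T$ executes step $x$ for the first time, where $h\le x<2h$, we let step $x+1$ write $R_{T',T}$ for every other transaction $T'$ with a live attempt at that time. A step never changes once it is defined, and steps that are never defined are empty. Since the manager is deterministic, it behaves in the same way on the resulting fixed workload.

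Join two transactions by an edge if they have conflicting accesses. A transaction has $h^2-1$ neighbors in its lane, and its last $h$ steps create at most $h(h-1)$ further edges. So every subgraph has average degree less than $3h^2$, and the graph can be colored with $3h^2$ colors. Running the color classes in turn gives $\opt(\cT)\le6h^3$.

Suppose that the manager finishes at time $t$. Consider the first execution of each of the $nh$ steps numbered above $h$. Call it {\em fresh} if it occurs in the attempt during which the step was defined.

An attempt has at most one such first execution that is not fresh, since all later steps it reaches are defined during the attempt. An attempt that has one is live for more than $h$ time steps. There are at most $t/h$ such attempts in each lane, so at most $t$ first executions are not fresh.

At most one fresh execution occurs at any time. Otherwise, let $T$ and $T'$ both have one at time $u$, where the step of $T'$ was defined no later than that of $T$. The current attempt of $T'$ was live when the step of $T$ was defined. That step therefore writes $R_{T',T}$, which $T'$ holds at time $u$. This is impossible.

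It follows that $nh\le2t$. The ratio is at least $(h^4/2)/(6h^3)=h/12$. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}

For repeatable transactions, a centralized randomized manager can match any offline approximation guarantee for makespan, or for the average response time of a batch, up to a factor polylogarithmic in $n$. The factor does not depend on the number of resources, the balancing ratio, or the durations. For makespan, no deterministic manager has such a guarantee.

Three questions remain. First, the optimal randomized ratio for makespan lies between $\Omega(\log n/\log\log n)$ and $O(\log^7n)$, and we do not know the right exponent. Second, {\sf Bootstrap} observes every access and keeps a global reference schedule; it is open what can be achieved by a manager that is told only about conflicts. Third, our analysis uses repeatability. It would be useful to know how much a transaction may change between attempts before a polylogarithmic ratio becomes impossible.

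\begin{thebibliography}{99}

\bibitem{AWY14}
Agrawal, S., Wang, Z., Ye, Y.: A dynamic near-optimal algorithm for online linear programming. Operations Research 62(4) (2014)

\bibitem{AHKN18}
Alistarh, D., Haider, S.K., K\"ubler, R., Nadiradze, G.: The transactional conflict problem. In: SPAA (2018). arXiv:1804.00947

\bibitem{AEST10}
Attiya, H., Epstein, L., Shachnai, H., Tamir, T.: Transactional contention management as a non-clairvoyant scheduling problem. Algorithmica 57(1) (2010)

\bibitem{BS23}
Blais, E., Seth, C.: Testing graph properties with the container method. In: FOCS (2023). arXiv:2308.03289

\bibitem{BEHW87}
Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Occam's razor. Information Processing Letters 24(6) (1987)

\bibitem{GGR98}
Goldreich, O., Goldwasser, S., Ron, D.: Property testing and its connection to learning and approximation. Journal of the ACM 45(4) (1998)

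\bibitem{GHP05}
Guerraoui, R., Herlihy, M., Pochon, B.: Toward a theory of transactional contention managers. In: PODC (2005)

\bibitem{HLMS03}
Herlihy, M., Luchangco, V., Moir, M., Scherer III, W.N.: Software transactional memory for dynamic-sized data structures. In: PODC (2003)

\bibitem{HM93}
Herlihy, M., Moss, J.E.B.: Transactional memory: architectural support for lock-free data structures. In: ISCA (1993)

\bibitem{H63}
Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58(301) (1963)

\bibitem{KW82}
Kleitman, D.J., Winston, K.J.: On the number of graphs without 4-cycles. Discrete Mathematics 41(2) (1982)

\bibitem{LW94}
Littlestone, N., Warmuth, M.K.: The weighted majority algorithm. Information and Computation 108(2) (1994)

\bibitem{MPT94}
Motwani, R., Phillips, S., Torng, E.: Nonclairvoyant scheduling. Theoretical Computer Science 130(1) (1994)

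\bibitem{SW09}
Schneider, J., Wattenhofer, R.: Bounds on contention management algorithms. In: ISAAC (2009)

\bibitem{SB10}
Sharma, G., Busch, C.: A competitive analysis for balanced transactional memory workloads. In: OPODIS (2010). arXiv:1009.0056

\bibitem{SEB10}
Sharma, G., Estrade, B., Busch, C.: Window-based greedy contention management for transactional memory. In: DISC (2010). arXiv:1002.4182

\bibitem{ST95}
Shavit, N., Touitou, D.: Software transactional memory. In: PODC (1995)

\bibitem{STZP19}
Sheng, Y., Tomasic, A., Zhang, T., Pavlo, A.: Scheduling OLTP transactions via machine learning. arXiv:1903.02990 (2019)

\bibitem{SWW95}
Shmoys, D.B., Wein, J., Williamson, D.P.: Scheduling parallel machines on-line. SIAM Journal on Computing 24(6) (1995)

\end{thebibliography}

\end{document}
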